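\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{Strictly Better:\\ Log-Supermodularity, Single Crossing, and Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strictly increasing likelihood ratios of a positive continuous kernel make the integral of a fixed, non-zero, single-crossing function strictly single crossing. We extend this to value functions. Take two incentive compatible menus with a common integrable bound, such that the two contracts chosen by each type are distinct and cross at most once, in a fixed direction. The difference of the value functions is strictly single crossing, for all such menus, if and only if the likelihood ratios are strictly increasing. No differentiability is assumed. For continuously differentiable kernels, the condition holds exactly when the score is strictly increasing outside a meagre set, and that set can have full measure. In symmetric, strictly increasing equilibria of the first-price auctions of DeMarzo, Kremer and Skrzypacz (2005), it follows that securities which cross others from below raise strictly more expected revenue at every winning type above the lowest. This needs the strict monotone likelihood ratio property, but neither the regularity condition nor the score condition of Orrillo (2026). The ranking allows risk-averse bidders, and extends to affiliated signals with a positive, continuously differentiable and dominated density.
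\end{abstract}

\newpage

\begin{flushright}
\begin{minipage}{0.62\textwidth}
\small\itshape
Natura non facit saltum.\\[0.5ex]
\upshape Nature makes no leap.\\[0.5ex]
--- Motto of Alfred Marshall's \emph{Principles of Economics} (1890)
\end{minipage}
\end{flushright}
\vspace{2ex}

\section{Introduction}

Many questions in the economics of information compare two value functions. An agent with a private signal chooses from one menu of state-contingent contracts or from another, and we want to know which types prefer which menu. Revenue rankings of auctions are of this kind: with risk-neutral bidders and a given allocation, the seller prefers the auction that the bidders like less \citep{MilgromWeber1982,DKS}. If each menu has a single contract, the task is to sign the integral of a fixed function against a kernel. In general the function moves with the signal, because different types choose different contracts.

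The fixed case is well understood. Log-supermodular kernels preserve single crossing \citep{Karlin1968,Athey2002}, and \citet[Theorem~1]{OrrilloA} shows that they deliver strict single crossing exactly when their likelihood ratios are strictly increasing. That paper also shows that \emph{transversality}, a positive derivative at the crossing, asks for more, namely a strictly increasing score. This is an obstacle for value functions, since the envelope theorem speaks only about derivatives. Accordingly, the ranking of first-price auctions in \citet[Proposition~3]{OrrilloA} is a weak inequality, proved under smoothness and range conditions on a set of securities. It is shown to be strict when the score is strictly increasing at almost every signal.

We remove the obstacle. In the following results the kernel is positive and continuous, and the contracts of a menu have a common integrable bound.
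\begin{itemize}
\item Suppose that, for each type, the difference between the contracts chosen from two incentive compatible menus is non-zero and weakly single crossing. The difference of the value functions is strictly single crossing, for all such menus, if and only if the likelihood ratios are strictly increasing (Theorem~\ref{thm:main}). The kernel need not be differentiable, and nothing is assumed about how the contracts vary with the type. Theorem~1 of \citet{OrrilloA} is the case of constant menus.
\item Allow the differences to vanish, and keep the likelihood ratios strictly increasing. Then the value functions agree on an interval exactly when the menus agree there outside a meagre set of types (Theorem~\ref{thm:eq}). A meagre set cannot be replaced by a null set (Example~\ref{ex:null}).
\item A kernel with a continuous derivative in the parameter has strictly increasing likelihood ratios if and only if transversality fails only on a meagre set. Every meagre $F_\sigma$ subset of a compact parameter interval occurs, including sets of full measure (Theorem~\ref{thm:gap}). This answers the question, left open in \citet[Section~7]{OrrilloB}, of how exceptional such failures are.
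\end{itemize}

Our application is to the security-bid auctions of \citet{DKS}, henceforth DKS. Compare symmetric, strictly increasing equilibria of two first-price auctions, in which the securities of the first are distinct from those of the second and cross them at most once, from below. Under the strict monotone likelihood ratio property, the first auction raises strictly more expected revenue at every winning type above the lowest (Theorem~\ref{thm:fpa}). No score condition or regularity condition on the sets of securities is needed, and bidders may have any common, strictly increasing, concave utility function. The theorem also covers common values with conditionally independent signals, and general affiliated signals if their density is positive, continuously differentiable in the bidder's own signal, and dominated. For independent, risk-neutral bidders we obtain in addition the extremal roles of call options and debt, and the strict ranking of first-price and second-price formats for these two designs (Proposition~\ref{prop:formats}). These comparisons are due to DKS; whether comparisons of formats survive without the score condition is left unexamined in \citet{OrrilloA}.

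The closest work is \citet{OrrilloA}, from which we take the setting and the use of a differential inequality of Gronwall type. The sequel \citep{OrrilloB} studies reparametrizations, monotone choice, screening and Bayesian games. Our use of the envelope theorem follows \citet{MilgromSegal2002}, and subtracting the score at the crossing point is the classical device behind Lemma~5 of DKS. The two main additions are a perturbation of the tails, which replaces regularity of the menus, and a category argument, which replaces transversality. The latter is in the spirit of the theorem of \citet{Mazur1933} on generic differentiability of convex functions. \citet{QuahStrulovici2012} and \citet{KLR2024} study when single crossing survives sums and expectations, whereas our concern is maximization. With risk-averse bidders, \citet{AHW2015} rank securities in second-price and English auctions and leave first-price auctions aside; \citet{FH2022} study insurance, efficiency and the choice of format. Our passage from utility to revenue is a concavity argument of the kind used by \citet{AHW2015}, which goes back to \citet{Ohlin1969}.

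The results have limits. We compare equilibria and do not prove that they exist; Assumption~C of DKS is one condition that guarantees existence in their model. The auctions being compared must allocate in the same way. We do not treat informal auctions.

\section{Definitions}

Throughout, $A$ and $B$ are intervals of $\R$ with nonempty interior, and the kernel $g:A\times B\to(0,\infty)$ is continuous. Integrals without limits are over $A$, and functions on $A$ that agree almost everywhere are identified. For $y<y'$ the \emph{likelihood ratio} is $R_{yy'}(x)=g(x,y')/g(x,y)$. The \emph{score}, when it exists, is $q=\partial_y\log g$. A set is \emph{meagre} if it is a countable union of nowhere dense sets. By Baire's theorem, the complement of a meagre set meets every nondegenerate interval in an uncountable set.

\begin{definition}
A measurable $f:A\to\R$ satisfies \emph{weak single crossing} (WSC) if it has a \emph{threshold} $c\in[\inf A,\sup A]$, with $f\le0$ almost everywhere to the left of $c$ and $f\ge0$ almost everywhere to the right. A function $\Delta$ on $B$ satisfies \emph{single crossing} (SC) if, for $y<y'$, $\Delta(y)\ge0$ implies $\Delta(y')\ge0$ and $\Delta(y)>0$ implies $\Delta(y')>0$. It satisfies \emph{strict single crossing} (SSC) if $\Delta(y)\ge0$ implies $\Delta(y')>0$.
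\end{definition}

\begin{definition}
A \emph{menu} is a family $(a_y)_{y\in B}$ of measurable functions on $A$ with a common bound $|a_y|\le w$, where $\int w\,g(\cdot,y)<\infty$ for every $y$. It is \emph{incentive compatible} if its \emph{value function} satisfies
\[
U(y):=\int a_y\,g(\cdot,y)\ \ge\ \int a_r\,g(\cdot,y)\qquad\text{for all }y,r\in B .
\]
\end{definition}

Thus $U$ is an upper envelope of integrals. The map $y\mapsto a_y$ need not even be measurable. Given two menus $(a^1_y)$ and $(a^2_y)$, we write
\[
f_y=a^2_y-a^1_y,\qquad \Delta=U^2-U^1 .
\]

\section{Preservation of strict single crossing by envelopes}

\begin{theorem}\label{thm:main}
The following are equivalent:
\begin{enumerate}
\item[(i)] for any two incentive compatible menus such that every $f_y$ is non-zero and satisfies WSC, the function $\Delta$ satisfies SSC;
\item[(ii)] every likelihood ratio of $g$ is strictly increasing.
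\end{enumerate}
\end{theorem}

We deduce this from a statement that also identifies the cases of equality.

\begin{theorem}\label{thm:eq}
Take two incentive compatible menus such that every $f_y$ satisfies WSC.
\begin{enumerate}
\item[(a)] If every likelihood ratio is non-decreasing, then $\Delta$ satisfies SC.
\item[(b)] If every likelihood ratio is strictly increasing and $y_0<y_1$, then $\Delta(y_0)\ge0\ge\Delta(y_1)$ if and only if $\{y\in[y_0,y_1]:f_y\ne0\}$ is meagre. In that case $\Delta$ vanishes on $[y_0,y_1]$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An interval is not meagre, so Theorem~\ref{thm:eq}(b) gives (ii)$\Rightarrow$(i). For the converse, the constant menus $a^1_y=0$ and $a^2_y=f$ are incentive compatible. Hence (i) implies that $\int fg(\cdot,y)$ satisfies SSC for every non-zero, bounded, compactly supported $f$ that satisfies WSC. By Theorem~1 of \citet{OrrilloA}, this property is equivalent to (ii).
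\end{proof}

\begin{remark}[Contracts of different types]
If $a^2_y-a^1_{y'}$ were non-zero and satisfied WSC for all $y<y'$, the theorem for a fixed integrand would suffice. Indeed, the integral of this function is at least $\Delta(y)$ at $y$ and at most $\Delta(y')$ at $y'$. In auctions that hypothesis is not available, since different types win with different probabilities. Theorem~\ref{thm:main} compares only the contracts of one and the same type.
\end{remark}

The proof of Theorem~\ref{thm:eq} takes three lemmas. We may assume that $A$ is open and that $B=[y_0,y_1]$. We fix $x_0\in A$ and a function $w>0$, integrable against every $g(\cdot,y)$, with $|a^j_y|\le w/2$. Positivity of $w$ can be arranged by adding $e^{-|x|}/\max_{y\in B}g(x,y)$ to it.

\begin{definition}
A kernel on $A\times[t_0,t_1]$ is in \emph{normal form} if
\[
g(x,t')=g(x,t)\exp\int_t^{t'}q(x,s)\,ds\qquad\text{for all }x,t,t',
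\]
where $q$ is a Borel function that is non-decreasing in $x$, bounded in $t$ for each $x$, and zero at $x=x_0$.
\end{definition}

Dividing $g$ by a positive continuous function of the parameter does not affect the hypotheses or the conclusions of Theorem~\ref{thm:eq}. Neither does changing the parameter by an increasing homeomorphism. The first lemma uses this freedom to measure the parameter by arc length.

\begin{lemma}[Normal form]\label{lem:normal}
If the likelihood ratios are non-decreasing, these two operations bring $g$ into normal form.
\end{lemma}

\begin{proof}
Divide by $g(x_0,y)$. Then $R_{yy'}(x_0)=1$, so $g(x,\cdot)$ is non-decreasing for $x>x_0$ and non-increasing for $x<x_0$. In particular $g(\cdot,y)\le g(\cdot,y_0)+g(\cdot,y_1)$. The function
\begin{equation}\label{eq:lambda}
\lambda(y)=\int \operatorname{sgn}(x-x_0)\,w(x)\,g(x,y)\,dx
\end{equation}
is continuous by dominated convergence, and
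\begin{equation}\label{eq:length}
\int w\,\big|g(\cdot,y')-g(\cdot,y)\big|=\lambda(y')-\lambda(y)\qquad(y<y').
\end{equation}
Take $t=y+\lambda(y)\in[t_0,t_1]$ as the new parameter, keeping the letter $g$. For $t<t'$ the integral in \eqref{eq:length} is at most $t'-t$. Restrict it to the part of $A$ beyond $x$ and use the monotonicity of $R=R_{tt'}$:
\begin{align*}
t'-t&\ge\big(R(x)-1\big)\int_{\zeta>x}w(\zeta)g(\zeta,t_0)\,d\zeta &&(x>x_0),\\
t'-t&\ge\big(1/R(x)-1\big)\int_{\zeta<x}w(\zeta)g(\zeta,t_1)\,d\zeta &&(x<x_0).
\end{align*}
Both integrals are positive, and $\log u\le u-1$. Hence $\log g(x,\cdot)$ is Lipschitz for each $x$. Put
\[
q(x,t)=\limsup_{i\to\infty}\ i\log R_{t,\,t+1/i}(x)\quad(t<t_1),\qquad q(x,t_1)=0 .
\]
This function is Borel, non-decreasing in $x$, bounded in $t$ and zero at $x_0$. For each $x$ it equals $\partial_t\log g(x,t)$ at almost every $t$, which gives the integral formula.
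\end{proof}

\begin{lemma}[Simultaneous differentiation]\label{lem:diff}
Let $g$ be in normal form and define $\lambda$ by \eqref{eq:lambda}. Then \eqref{eq:length} holds and $\lambda$ is absolutely continuous. Moreover, there is a set $T\subseteq(t_0,t_1)$ of full measure such that, for every $t\in T$ and every measurable $a$ with $|a|\le w$,
\[
\frac{d}{ds}\int a\,g(\cdot,s)\Big|_{s=t}=\int a\,q(\cdot,t)\,g(\cdot,t),
\]
the last integral being absolutely convergent.
\end{lemma}

\begin{proof}
We have $g(x,t')-g(x,t)=\int_t^{t'}q(x,s)g(x,s)\,ds$ and $(x-x_0)q\ge0$. This gives \eqref{eq:length} and, by Tonelli's theorem,
\[
\lambda(t')-\lambda(t)=\int_t^{t'}\Big(\int w\,|q(\cdot,s)|\,g(\cdot,s)\Big)ds .
\]
So $\lambda$ is absolutely continuous, and $\lambda'(t)=\int w|q|g<\infty$ for almost every $t$. The set of $(x,t)$ at which $\partial_tg$ exists and equals $qg$ is Borel, because $g$ is continuous. By Fubini's theorem, for almost every $t$ it contains $(x,t)$ for almost every $x$. Let $T$ consist of the interior $t$ with both properties.

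For $t\in T$, the quotients $Q_h=[g(\cdot,t+h)-g(\cdot,t)]/h$ converge to $qg$ almost everywhere. The functions $\operatorname{sgn}(x-x_0)\,wQ_h$ are non-negative, and their integrals $[\lambda(t+h)-\lambda(t)]/h$ converge to $\int w|q|g$. By Scheff\'e's lemma, $\int w|Q_h-qg|\to0$. The claim follows for all $|a|\le w$ at once.
\end{proof}

The next lemma is the comparison principle. The difficulty is that the score may be unbounded, while the threshold of the integrand may run to either end of $A$. We confine the threshold to a compact interval by perturbing the tails.

\begin{lemma}[Comparison]\label{lem:comp}
Let $g$ be in normal form and let $\Delta$ be absolutely continuous on $[t_0,t_1]$. Suppose that for almost every $t$ there is a function $f_t$ that satisfies WSC, with $|f_t|\le w$ and
\begin{equation}\label{eq:pair}
\Delta(t)=\int f_t\,g(\cdot,t),\qquad \Delta'(t)=\int f_t\,q(\cdot,t)\,g(\cdot,t).
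\end{equation}
Then $\Delta$ satisfies SC.
\end{lemma}

\begin{proof}
For $\alpha<\beta$ in $A$, put
\[
m^-_\alpha(t)=\int_{x<\alpha}w\,g(\cdot,t),\qquad m^+_\beta(t)=\int_{x>\beta}w\,g(\cdot,t),\qquad D=\Delta+m^+_\beta-m^-_\alpha .
\]
For fixed $t$ the two tails are positive, and tend to zero as $\alpha\downarrow\inf A$ and $\beta\uparrow\sup A$. By Lemma~\ref{lem:diff}, $D$ is absolutely continuous and satisfies \eqref{eq:pair} almost everywhere, with the integrand
\[
\tilde f_t=f_t+w\one_{\{x>\beta\}}-w\one_{\{x<\alpha\}} .
\]
This function is non-positive to the left of $\alpha$, non-negative to the right of $\beta$, and equal to $f_t$ in between. It therefore has a threshold $c_t\in[\alpha,\beta]$, and
\[
D'(t)-q(c_t,t)D(t)=\int\tilde f_t\,\big[q(\cdot,t)-q(c_t,t)\big]\,g(\cdot,t)\ge0 .
\]
With $L=\sup_t\max\{|q(\alpha,t)|,|q(\beta,t)|\}<\infty$, we obtain $D'\ge-L|D|$ almost everywhere. Hence $e^{-Lt}D$ is non-decreasing on every interval where $D<0$, so $D$ cannot pass from zero to a negative value. For $s<s'$ this says
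\begin{equation}\label{eq:barrier}
\Delta(s)+m^+_\beta(s)\ge m^-_\alpha(s)\quad\Longrightarrow\quad\Delta(s')+m^+_\beta(s')\ge m^-_\alpha(s').
\end{equation}

Suppose $\Delta(s)\ge0$. Given $\beta$, choose $\alpha<\beta$ with $m^-_\alpha(s)\le m^+_\beta(s)$. Then \eqref{eq:barrier} gives $\Delta(s')\ge-m^+_\beta(s')$, and letting $\beta\uparrow\sup A$ yields $\Delta(s')\ge0$.

Suppose $\Delta(s)>0$. Fix $\alpha$ with $m^-_\alpha(s)\le\Delta(s)$. Then \eqref{eq:barrier} applies for every $\beta>\alpha$, and in the limit $\Delta(s')\ge m^-_\alpha(s')>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eq}]
By Lemma~\ref{lem:normal} we may take $g$ in normal form on $[t_0,t_1]$.

\emph{Step 1: the envelope condition.} Let $U$ be either value function. Incentive compatibility and \eqref{eq:length} give $|U(t')-U(t)|\le|\lambda(t')-\lambda(t)|$, so $U$ is absolutely continuous. Say that $a$ \emph{supports} $U$ at $t$ if $|a|\le w$ and $\int a\,g(\cdot,s)\le U(s)$ for all $s$, with equality at $s=t$. If $t\in T$ and $U'(t)$ exists, the first-order condition and Lemma~\ref{lem:diff} give
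\begin{equation}\label{eq:env}
U'(t)=\int a\,q(\cdot,t)\,g(\cdot,t)\qquad\text{for every $a$ that supports $U$ at $t$.}
\end{equation}
Since $a^j_t$ supports $U^j$ at $t$, \eqref{eq:pair} holds almost everywhere. Lemma~\ref{lem:comp} proves (a).

\emph{Step 2: a countable decomposition.} If $f_t=0$ outside a meagre set, then $\Delta$ vanishes on a dense set, and hence everywhere by continuity. Conversely, suppose $\Delta(t_0)\ge0\ge\Delta(t_1)$. By (a), $\Delta\equiv0$, and we write $U=U^1=U^2$. For rationals $\xi<\xi'$ in $A$ and rational $\varepsilon>0$, let $M(\xi,\xi',\varepsilon)$ be the set of $t$ for which $f=f_t$ satisfies
\begin{equation}\label{eq:mass}
\int_{x<\xi}f\,g(\cdot,t_0)\le-\varepsilon,\qquad \int_{x>\xi'}f\,g(\cdot,t_0)\ge\varepsilon .
\end{equation}
If $f_t\ne0$, then $f_t$ takes both signs on sets of positive measure, because $\int f_tg(\cdot,t)=0$. Its threshold then lies in $A$. Choosing $\xi$ and $\xi'$ close to the threshold, one on each side, shows that $t$ belongs to one of these countably many sets. It remains to prove that each of them is nowhere dense. Suppose that $M=M(\xi,\xi',\varepsilon)$ is dense in an open interval $I$.

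\emph{Step 3: limits of contracts.} Fix $t\in I\cap T$ at which $U$ is differentiable, and take $s_i\in M$ with $s_i\to t$. The measure $\mu=w\,[g(\cdot,t_0)+g(\cdot,t_1)]\,dx$ is finite, and the functions $a^j_{s_i}/w$ are bounded by $1/2$. Passing to a subsequence, they converge weakly in $L^2(\mu)$ to functions $a^j/w$, with $|a^j|\le w/2$. We may also assume that thresholds of $f_{s_i}$ converge to some $c\in[\inf A,\sup A]$. Since $g(\cdot,s)\le g(\cdot,t_0)+g(\cdot,t_1)$,
\[
\int_Ca^j_{s_i}\,g(\cdot,s)\ \longrightarrow\ \int_Ca^j\,g(\cdot,s)\qquad\text{for every measurable $C\subseteq A$ and every $s$.}
\]
It follows that $f=a^2-a^1$ has threshold $c$ and satisfies \eqref{eq:mass}; in particular $c\in A$. It also follows that $\int a^jg(\cdot,s)\le U(s)$ for all $s$. Equality holds at $s=t$, because $U$ is continuous and
\[
\Big|\int a^j_{s_i}\,g(\cdot,t)-U(s_i)\Big|\le|\lambda(t)-\lambda(s_i)|\to0 .
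\]
Thus both $a^1$ and $a^2$ support $U$ at $t$.

\emph{Step 4: a flat likelihood ratio.} By Step~3 and \eqref{eq:env}, $\int fg(\cdot,t)=0$ and $\int fq(\cdot,t)g(\cdot,t)=0$. Therefore
\[
\int f\,\big[q(\cdot,t)-q(c,t)\big]\,g(\cdot,t)=0 .
\]
The integrand is non-negative, so $q(x,t)=q(c,t)$ at almost every $x$ with $f(x)\ne0$. By \eqref{eq:mass}, there are such points both below $\xi$ and above $\xi'$. Monotonicity gives $q(\xi,t)=q(\xi',t)$. This holds for almost every $t\in I$, with the same $\xi$ and $\xi'$. Integrating, $R_{ss'}(\xi)=R_{ss'}(\xi')$ for $s<s'$ in $I$, which contradicts the hypothesis of (b).
\end{proof}

Neither the common bound nor continuity in the parameter can be dropped from Theorem~\ref{thm:eq}(a).

\begin{example}[The two standing assumptions]
Let $B=[0,1]$ and let $g(\cdot,y)$ be the normal density with mean $\theta(y)$ and variance one. Use the quadratic scoring rule $a^1_y(x)=2\theta(y)x-\theta(y)^2$. It gives type $t$ the payoff $\theta(t)^2-(\theta(t)-\theta(y))^2$ from contract $y$, so it is incentive compatible.
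\begin{enumerate}
\item[(a)] \emph{No common bound.} Let $\theta(y)=y$, $a^2_0=0$, and
\[
a^2_y(x)=a^1_y(x)-y^2\exp\big(2x/y-2/y^2-2\big)\qquad(y>0).
\]
Each contract is integrable. For $y>0$, type $t$ obtains $t^2-(t-y)^2-y^2e^{2(t/y-1)}$ from $a^2_y$. Since $e^{u-1}\ge u$, this is at most zero, with equality at $y=t$. The incentive constraints hold, and $\Delta(y)=-y^2$.
\item[(b)] \emph{A jump.} Let $\theta(y)=y+\one_{\{y\ge1/2\}}$ and $a^2_y=a^1_y-\one_{\{y\ge1/2\}}$. Misreporting across the jump costs more than one under the scoring rule. So the second menu is incentive compatible, and $\Delta(y)=-\one_{\{y\ge1/2\}}$.
\end{enumerate}
In both cases the likelihood ratios are strictly increasing, and $f_y\le0$ satisfies WSC, but $\Delta$ violates SC.
\end{example}

\section{Transversality and its exceptional set}

In this section $\partial_yg$ exists and is continuous on $A\times B$. Let
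\[
N=\{y\in B:\ q(\cdot,y)\text{ is not strictly increasing}\}.
\]
By \citet[Theorem~2]{OrrilloA}, $y\notin N$ if and only if transversality holds at $y$. That is, for every non-zero, bounded, compactly supported $f$ that satisfies WSC, if $\int fg$ vanishes at $y$ then its derivative there is positive.

\begin{theorem}\label{thm:gap}
\begin{enumerate}
\item[(a)] Every likelihood ratio is strictly increasing if and only if $N$ is meagre. In that case $N$ is a countable union of closed nowhere dense sets.
\item[(b)] Every countable union of closed nowhere dense subsets of $[0,1]$ is the set $N$ of a positive $C^\infty$ family of probability densities $k_0(z|t)$, $z\ge0$, $t\in[0,1]$. The family can be chosen so that its mean is smooth in $t$ with a positive derivative.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $x<x'$ and $y<y'$,
\[
\log R_{yy'}(x')-\log R_{yy'}(x)=\int_y^{y'}\big[q(x',s)-q(x,s)\big]\,ds .
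\]
If $N$ is meagre, the integrand is continuous and positive on a dense set, so the integral is positive. Conversely, if all these integrals are positive, then $q(\cdot,y)$ is non-decreasing for each $y$. So $N$ is the union of the closed sets $\{y:q(\xi,y)=q(\xi',y)\}$ over rationals $\xi<\xi'$ in $A$. By the same identity, none of these sets contains an interval.

(b) Let the sets be $C_1,C_2,\dots$, and choose smooth functions $\theta_i\ge0$ on $\R$ that vanish exactly on $C_i$. Let $\beta_i\ge0$ be smooth and positive exactly on $J_i=(1+2^{-i},1+2^{1-i})$. Let $\beta_0\ge0$ be smooth, integrable, and zero exactly on $[1,2]$. Choose $\varepsilon_i>0$ so that $\varepsilon_i\beta_i(z)\theta_i(t)$ has $C^i$ norm at most $2^{-i}$ on $[0,\infty)\times[0,1]$, and put
\[
b(z,t)=\beta_0(z)+\sum_{i\ge1}\varepsilon_i\beta_i(z)\theta_i(t),\qquad
k_0(z|t)\propto\exp\Big(-z+\int_0^z\!\!\int_0^tb(\zeta,s)\,ds\,d\zeta\Big).
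\]
The double integral is smooth, and it is bounded together with each of its derivatives in $t$. So the normalizing constant and the mean $m(t)$ are smooth. The score satisfies $\partial_zq=b$. If $t\in C_i$, it is constant on $J_i$. If $t$ lies in no $C_i$, then $b(\cdot,t)>0$ outside a countable set, and the score is strictly increasing. Finally, $m'(t)=\mathrm{Cov}_t(Z,q(Z,t))>0$, because the score is non-decreasing and non-constant in $z$.
\end{proof}

\begin{example}[Failure almost everywhere]\label{ex:null}
Take Cantor sets $C_i$ whose measures tend to one. Set $v=m(t)-X$ with $0<X<m(0)$, and write $k(z|v)$ for the resulting density. This change of parameter is a diffeomorphism, and it gives the normalization $E[Z|v]=X+v$ of DKS. The likelihood ratios of $k$ are strictly increasing, but its exceptional set $N$ has full measure. So the score hypothesis of \citet[Proposition~3(b)]{OrrilloA} fails at almost every signal.

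The same density shows that category is the right notion in Theorem~\ref{thm:eq}(b). The contract $a^1_v(z)=2v(z-X)-v^2$ gives type $s$ the payoff $s^2-(s-v)^2$. For $v\in N$, take a non-zero bounded $f_v$ that satisfies WSC, is supported in an interval $J_i$ where the score at $v$ is constant, and has $\int f_vk(\cdot|v)=0$. The smooth function $s\mapsto\int f_vk(\cdot|s)$ vanishes at $v$ together with its derivative. After scaling $f_v$ down, we have $|f_v|\le1$ and $\int f_vk(\cdot|s)\le(s-v)^2$ for all $s$. Put $f_v=0$ for $v\notin N$. The menu $a^2_v=a^1_v+f_v$ is incentive compatible and has the same value function as the first, although the two differ at almost every type.
\end{example}

\section{Security-bid auctions}

\subsection{The model}

There are $n\ge2$ symmetric bidders, whose signals $V_i\in[v_L,v_H]$ have a positive joint density. The winner invests $X$ and receives a payoff $Z_i>0$, of which a security $S(Z_i)$ goes to the seller. As in DKS, $S$ is \emph{feasible} if $0\le S(z)\le z$ and both $S(z)$ and $z-S(z)$ are non-decreasing. Such a function is $1$-Lipschitz. Bidders share a strictly increasing, concave utility function $u:\R\to\R$, and a loser obtains $u(0)=0$.

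Let $\gamma(z,v,r)\,dz$ be the probability, given $V_1=v$, that $Z_1\in dz$ and all other signals are at most $r$. Then $\gamma(z,v,v_L)=0$. We consider two information structures.
\begin{itemize}
\item[(I)] \emph{Conditional independence.} We have $\gamma(z,v,r)=W(z,r)\,k(z|v)$, where $0<W\le1$ for $r>v_L$. The density $k$ of $Z_1$ given $V_1$ is positive and continuous on $(0,\infty)\times[v_L,v_H]$, with finite mean. Its likelihood ratios are strictly increasing; this is the strict monotone likelihood ratio property.
\item[(A)] \emph{Affiliation.} Given $V_1=v$, the payoff $Z_1$ and the vector $\eta$ of the other signals have a density $p(z,\eta|v)$, positive on $(0,\infty)\times[v_L,v_H]^n$. Both $p$ and $\partial_vp$ are continuous there, and $\log p$ is supermodular in $(z,\eta,v)$. For $v<v'$, the ratio $p(z,\eta|v')/p(z,\eta|v)$ is strictly increasing in $z$. The function $(1+z)(p+|\partial_vp|)$ is bounded by an integrable function of $z$ alone.
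\end{itemize}
The independent private values model of DKS, with signal distribution $F$, is case (I) with $W=F^{n-1}(r)$. A common payoff with conditionally independent signals is case (I) with $W=F(r|z)^{n-1}$.

In a first-price auction the bids belong to a totally ordered set of feasible securities, and the highest bid wins and is paid. Consider two such auctions, $j=1,2$, each with a symmetric equilibrium in strictly increasing strategies. Let $S^j_v$ be the bid of type $v$, and put $\phi^j_v(z)=u(z-X-S^j_v(z))$. Concavity and monotonicity give $|\phi^j_v(z)|\le K(1+z)$ for a constant $K$. No type gains by imitating another, so the equilibrium payoff satisfies
\begin{equation}\label{eq:ic}
U^j(v)=\int\phi^j_v\,\gamma(\cdot,v,v)\ \ge\ \int\phi^j_r\,\gamma(\cdot,v,r)\qquad\text{for all }v,r .
\end{equation}
This is the only equilibrium condition we use. The seller's expected revenue when type $v>v_L$ wins is
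\[
P^j(v)=\int S^j_v\,\gamma(\cdot,v,v)\Big/\int\gamma(\cdot,v,v).
\]

\subsection{The revenue ranking is strict}

\begin{theorem}[First-price auctions]\label{thm:fpa}
Assume (I) or (A). Suppose that, in the two symmetric, strictly increasing equilibria, $S^1_r-S^2_r$ satisfies WSC for every $r>v_L$. Then, for every $v>v_L$:
\begin{enumerate}
\item[(a)] $U^1(v)\le U^2(v)$ and $P^1(v)\ge P^2(v)$;
\item[(b)] both inequalities are strict unless $\{r\in(v_L,v]:S^1_r\ne S^2_r\}$ is meagre.
\end{enumerate}
In particular, both are strict at every $v>v_L$ if the two sets of securities have no common element.
\end{theorem}

\begin{proof}
\emph{Step 1: payoffs.} Under (I), the functions $a^j_r=W(\cdot,r)\phi^j_r$ form incentive compatible menus for the kernel $k$, by \eqref{eq:ic}. For $r>v_L$, the difference $a^2_r-a^1_r$ has the sign of $S^1_r-S^2_r$ at every $z$. At $r=v_L$ both contracts are zero, so $\Delta(v_L)=0$. Theorem~\ref{thm:eq} gives the assertions about $U^1$ and $U^2$. Under (A) they are proved in Lemma~\ref{lem:aff} below.

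\emph{Step 2: revenues.} Fix $v>v_L$ and put $\rho^j(z)=z-X-S^j_v(z)$ and $d=S^1_v-S^2_v=\rho^2-\rho^1$. Then
\[
\Delta(v)=\int\big[u(\rho^2)-u(\rho^1)\big]\gamma(\cdot,v,v).
\]
If $d\ge0$ everywhere or $d\le0$ everywhere, then $\Delta(v)$ and $\int d\,\gamma(\cdot,v,v)$ have the same sign. Otherwise $d$ has a threshold $c\in(0,\infty)$. Let $\kappa>0$ be a supergradient of $u$ at $\rho^1(c)$. For $z>c$ we have $\rho^1(c)\le\rho^1(z)\le\rho^2(z)$, and for $z<c$ we have $\rho^2(z)\le\rho^1(z)\le\rho^1(c)$. On both sides, concavity gives $u(\rho^2)-u(\rho^1)\le\kappa d$. Hence $\Delta(v)\le\kappa\int d\,\gamma(\cdot,v,v)$. In every case, $\Delta(v)\ge0$ implies $P^1(v)\ge P^2(v)$, and $\Delta(v)>0$ implies $P^1(v)>P^2(v)$.
\end{proof}

\begin{remark}[The conditions removed]
Proposition~3 of \citet{OrrilloA} concerns risk-neutral bidders with independent signals. It assumes that every security of the first set differs from every security of the second and crosses it at most once, from below. Under that assumption alone, Theorem~\ref{thm:fpa} gives the strict ranking of any two symmetric, strictly increasing equilibria. It does not use the twice continuous differentiability of expected payments, the conditions on their range, or the differentiability of the bids and of the density. Nor does it use the score condition, so it applies to the density of Example~\ref{ex:null}.
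\end{remark}

\subsection{Comparison of formats}

In this subsection bidders are risk neutral, the pairs $(Z_i,V_i)$ are independent across bidders, and $k$ is as in (I). Call a symmetric mechanism, together with a symmetric equilibrium, \emph{efficient} if the highest signal wins, the losers pay nothing, and the winner pays a feasible security. That security may depend on all the messages and on a lottery. Let $\bar S_v$ be its pointwise expectation given that type $v>v_L$ wins. This average is again feasible. A \emph{call option} is a security $(z-e)^+$ and a \emph{debt} is a security $\min\{z,e\}$, with $e\ge0$.

\begin{proposition}\label{prop:formats}
Theorem~\ref{thm:fpa} holds for any two efficient mechanisms, with $\bar S^j_v$ in place of $S^j_v$. Suppose that the auctions named below have symmetric, strictly increasing equilibria. Then:
\begin{enumerate}
\item[(a)] at every winning type $v>v_L$, the first-price auction with call options has the highest expected revenue among efficient mechanisms, and the first-price auction with debt has the lowest;
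\item[(b)] another efficient mechanism attains one of these bounds at $v$ only if its $\bar S_r$ equals the corresponding first-price bid for all $r\in(v_L,v]$ outside a meagre set;
\item[(c)] at every winning type $v>v_L$, the first-price auction raises strictly more than the second-price auction with call options, and strictly less with debt.
\end{enumerate}
\end{proposition}

\begin{proof}
By independence, type $v$ obtains $F^{n-1}(r)\int(z-X-\bar S_r(z))k(z|v)\,dz$ by imitating type $r$. So \eqref{eq:ic} holds, and the proof of Theorem~\ref{thm:fpa} applies unchanged.

For feasible $S$, both $(z-e)^+-S(z)$ and $S(z)-\min\{z,e\}$ are non-positive for $z\le e$ and non-decreasing for $z\ge e$. They therefore satisfy WSC, which gives (a) and (b).

In a second-price auction, $\bar S_v$ averages call options, or debts, over an atomless distribution of $e$. Its right derivative is $\Pr(e\le z)$, or $\Pr(e>z)$, and takes the value $1/2$. So $\bar S_v$ is neither a call option nor a debt, and (c) follows from (a) and (b).
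\end{proof}

\subsection{Affiliated signals}

Under (A) the kernel depends on the report, so Theorem~\ref{thm:eq} does not apply directly. We build an auxiliary kernel to which Lemma~\ref{lem:comp} applies. We use Theorem~5 of \citet{MilgromWeber1982}: for affiliated variables, the expectation of a non-decreasing function, conditional on each variable lying in a possibly degenerate interval, is non-decreasing in the endpoints of the intervals.

\begin{lemma}\label{lem:aff}
Assume (A), \eqref{eq:ic}, and that $S^1_r-S^2_r$ satisfies WSC for every $r>v_L$. Then $\Delta\ge0$. If $\Delta(v_1)=0$ for some $v_1>v_L$, then $\{r\in(v_L,v_1]:S^1_r\ne S^2_r\}$ is meagre.
\end{lemma}

\begin{proof}
\emph{Step 1: the score at a truthful report.} Let $\ell=\partial_v\log p$, which is continuous and non-decreasing in $(z,\eta)$, and let $\eta_L=(v_L,\dots,v_L)$. For $v>v_L$, write $E_{z,v}$ for the average over $\eta\in[v_L,v]^{n-1}$ with weight $p(z,\eta|v)$, and put
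\[
q(z,v)=E_{z,v}\big[\ell(z,\cdot,v)\big]=\partial_v\log\gamma(z,v,r)\big|_{r=v}.
\]
The function $q$ extends continuously to $v=v_L$, and $q(z,v)\ge\ell(z,\eta_L,v)$. For $z<z'$, the theorem just quoted gives $E_{z',v}[\ell(z,\cdot,v)]\ge E_{z,v}[\ell(z,\cdot,v)]$. Hence
\[
q(z',v)-q(z,v)\ \ge\ E_{z',v}\big[\ell(z',\cdot,v)-\ell(z,\cdot,v)\big]\ \ge\ 0 .
\]
By continuity, the last average is positive if $\ell(z',\eta_L,v)>\ell(z,\eta_L,v)$. Apply Theorem~\ref{thm:gap}(a) to the kernel $p(z,\eta_L|v)$. It shows that $q(\cdot,v)$ is strictly increasing for all $v$ outside a meagre set $N_0$.

\emph{Step 2: the auxiliary kernel.} Define
\[
\Gamma(z,v)=\gamma(z,v_H,v_H)\exp\Big(-\int_v^{v_H}q(z,s)\,ds\Big).
\]
Since $\gamma$ is non-decreasing in the report, $\frac{d}{dv}\log\gamma(z,v,v)\ge q(z,v)$ for $v>v_L$. Integrating this inequality, and also $q(z,s)\ge\ell(z,\eta_L,s)$, over $[v,v_H]$ gives
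\[
\gamma(z,v,v)\ \le\ \Gamma(z,v)\ \le\ \gamma(z,v_H,v_H)\,\frac{p(z,\eta_L|v)}{p(z,\eta_L|v_H)} .
\]
By supermodularity, $p(z,\eta_L|v)/p(z,\eta_L|v_H)$ is non-increasing in $z$, while $\gamma(z,v_H,v_H)/p(z,\eta_L|v_H)$ is non-decreasing. Thus $\Gamma(z,v)$ is at most a constant times $\gamma(z,v_H,v_H)$ for $z\ge1$, and at most a constant times $p(z,\eta_L|v)$ for $z\le1$. So $(1+z)\Gamma(z,v)$ is integrable for every $v\in[v_L,v_H]$.

\emph{Step 3: comparison.} By domination, the functions $s\mapsto\int\phi^j_r\gamma(\cdot,s,r)$ are differentiable, with derivatives bounded uniformly in $r$. Their upper envelope $U^j$ is therefore Lipschitz. The one with $r=v>v_L$ touches $U^j$ from below at $v$, with slope
\[
\sigma^j(v)=\int\phi^j_v\,q(\cdot,v)\,\gamma(\cdot,v,v).
\]
Hence $(U^j)'=\sigma^j$ almost everywhere. Put $f_v=(\phi^2_v-\phi^1_v)\,\gamma(\cdot,v,v)/\Gamma(\cdot,v)$. This function satisfies WSC, $|f_v|\le2K(1+z)$, and
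\[
\Delta(v)=\int f_v\,\Gamma(\cdot,v),\qquad \sigma^2(v)-\sigma^1(v)=\int f_v\,q(\cdot,v)\,\Gamma(\cdot,v).
\]
So \eqref{eq:pair} holds almost everywhere for the kernel $\Gamma$. Dividing both $\Gamma$ and $\Delta$ by $\Gamma(1,v)$ replaces $q$ by $q-q(1,\cdot)$ and preserves \eqref{eq:pair}. The resulting kernel is in normal form with $x_0=1$. By Lemma~\ref{lem:comp}, $\Delta$ satisfies SC. Since $\Delta(v_L)=0$, we have $\Delta\ge0$.

\emph{Step 4: equality.} If $\Delta(v_1)=0$, then SC gives $U^1=U^2=:U$ on $[v_L,v_1]$. Let $v\in(v_L,v_1)\setminus N_0$ with $S^1_v\ne S^2_v$. Then $f_v$ is non-zero and $\int f_v\Gamma(\cdot,v)=0$, so it has a threshold $c\in(0,\infty)$, and
\[
\sigma^2(v)-\sigma^1(v)=\int f_v\,\big[q(\cdot,v)-q(c,v)\big]\,\Gamma(\cdot,v)>0 .
\]
Thus $U$ is touched from below at $v$ by two differentiable functions with different slopes. For any rational $b$ strictly between these slopes, $v$ is a strict local minimum of $U(s)-bs$. A real function has at most countably many strict local minima, so there are at most countably many such $v$. The bids therefore agree outside the union of $N_0$ and a countable set.
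\end{proof}

\begin{remark}[Offers of finance]
In the model of \citet{Yuan2026}, as described by \citet[Section~6.4]{OrrilloA}, the winning investor receives the security $S$ and leaves $z-S(z)$ to the entrepreneur. An offer of debt is then a bid of a call option in our notation. Suppose that the information structure satisfies (I) or (A) and that the equilibria are symmetric and strictly increasing. By Theorem~\ref{thm:fpa}, the formal first-price auction with debt is best for the entrepreneur. It is strictly better than any such auction whose offers differ from the debt offers on a non-meagre set of types. Conditions (R1) and (R2) of \citet[Proposition~4]{OrrilloA}, which restrict the set of securities, are not needed. Our assumptions on the density are stated separately, and we do not claim that they follow from those of \citet{Yuan2026}.
\end{remark}

\section{Concluding remarks}

Strictly increasing likelihood ratios control more than the integral of a fixed function. For continuous kernels and menus with a common integrable bound, they also give strict single crossing of differences of value functions. Transversality may fail at almost every type, but a tie between two value functions would force the score to be flat on one interval of states over a whole interval of types, and the likelihood ratios exclude this. That is why the strict ranking of security designs needs no score condition. It remains open whether the affiliated case of Theorem~\ref{thm:fpa} holds for densities that are merely continuous, and what can be said when the two designs lead to different allocations.

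\end{document}
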